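# Nearly Instance-Optimal Learning of Stochastic and Adversarial Bandits with General Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with a directed feedback graph when the learner does not know whether rewards are stochastic or adversarial. For general observable graphs, the best known stochastic regret compatible with adversarial robustness is $O(\delta^*\log K\log T/\Delta^2)$. Here $K$ is the number of arms, $T$ the horizon, $\delta^*$ the fractional domination number and $\Delta$ the smallest gap. We replace the coefficient of $\log T$ by the value $\mathcal C(\mu)$ of an explicit convex program, which is never larger in order and can be smaller by a factor $K\log K$. Our adversarial regret exceeds that of any chosen base algorithm only by an additive term, which can be polylogarithmic in $T$. We also prove a lower bound for every observable graph, matching $\mathcal C(\mu)$ up to $O(\log\log K)$, and up to a constant when in-degrees are bounded. It shows that robustness can cost a factor $\log K$ over purely stochastic learning. For bandit feedback we show that there is no such cost: the exact Lai–Robbins constant is compatible with minimax adversarial regret plus $O(\log^4T)$.

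## 1 Introduction

In online learning, a learner repeatedly picks one of $K$ arms and competes with the best fixed arm. How well it can do depends on what it sees. Bandit feedback reveals only the chosen arm's reward, while full feedback reveals every reward. Feedback graphs (Mannor & Shamir, 2011) include both: playing an arm reveals the rewards of its out-neighbors, which need not include the arm itself.

Two kinds of environment are standard. For adversarial rewards, every observable graph admits regret $\tilde O(T^{2/3})$ (Alon et al., 2015; Chen et al., 2021). For stochastic rewards, the optimal regret is logarithmic. Its coefficient is a linear program $\mathrm{LP}(\mu)$ that finds the cheapest way to observe each arm often enough (Wu et al., 2015).

Kong, Zhou & Li (2022) gave the first best-of-both-worlds (BoBW) algorithm for general graphs, and later works sharpened both of its bounds. All of these results pay for a whole dominating set at the smallest gap, which can be far more than $\mathrm{LP}(\mu)$. This leaves open how much stochastic regret a robust learner must incur on a given instance.

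We answer this question up to a doubly logarithmic factor. The answer is not $\mathrm{LP}(\mu)$, but a program $\mathcal C(\mu)$ in which exponential penalties replace the observation constraints. Table 1 summarizes the comparison.

| | Regret bound (stochastic) | Regret bound (adversarial) |
|---|---|---|
| Wu et al. (2015), Gaussian rewards | $\Theta(\mathrm{LP}(\mu)\log T)$ | – |
| Kong et al. (2022) | $\lvert D\rvert^2(\log T/\Delta^2)^{3/2}$ | $\lvert D\rvert^{1/3}K^{2/3}T^{2/3}\sqrt{\log T}$ |
| Ito et al. (2022) | $\lvert D\rvert\log T\log(KT)/\Delta^2$ | $(\lvert D\rvert\log T\log(KT))^{1/3}T^{2/3}$ |
| Dann et al. (2023) | $\lvert D\rvert\log K\log T/\Delta^2$ | $(\lvert D\rvert\log K)^{1/3}T^{2/3}$ |
| Tsuchiya & Ito (2024) | $\delta^*\log K\log T/\Delta^2$ | $(\delta^*\log K)^{1/3}T^{2/3}$ |
| **Theorem 5.1** | $\mathcal C(\mu)\log T$ | minimax regret $+\log^6T$ |
| **Theorem 5.3** | $\Omega(\mathcal C(\mu)\log T/\log\log(16K))$ | whenever this is $\tilde O(T^{2/3})$ |

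*Table 1. Leading terms for large $T$. The set $D$ is a dominating set, $\delta^*\le|D|$, and $\mathcal C(\mu)\le\delta^*\log(eK/\delta^*)/\Delta^2$.*

## 2 Related Work

BoBW guarantees originate with Bubeck & Slivkins (2012), whose learner assumes stochastic rewards and switches to an adversarial algorithm when a test fails. Auer & Chiang (2016) obtain $O(\log T)$ stochastic regret within this scheme by letting negative regret offset, in expectation, the changes that are detected late. We use both ideas. Another line of work uses mirror descent (Wei & Luo, 2018; Zimmert & Seldin, 2021). Its log-barrier version plays an arm with probability roughly inverse to its estimated cumulative deficit, as we do. Zimmert & Seldin come within a factor 2 of the bound of Lai & Robbins (1985) for means near $1/2$.

For graphs with self-loops, BoBW bounds were given by Erez & Koren (2021) and Rouyer et al. (2022). For general graphs, the theorem of Kong et al. (2022) was improved by Ito et al. (2022), Dann et al. (2023) and Tsuchiya & Ito (2024). Lee & Yoo (2026) give a nearly linear-time algorithm with stochastic regret $O((\delta_w^*/\Delta^2+K/\Delta)\log^2K\log T)$, where $\delta_w^*$ is the analogue of $\delta^*$ that covers only arms without self-loops. These four later works also handle corrupted stochastic rewards, which we do not study.

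Allocation programs have appeared in BoBW linear bandits. With $c^*$ the optimal stochastic coefficient there, Lee et al. (2021) follow an estimated allocation at rate $1/t$ and obtain $O(c^*\log T\log(KT))$. Zhao & Tan (2026) obtain $O(c^*\log K\log T)$. They control the estimators relative to the cumulative estimated gaps and use inverse-moment recursions, which is close to the first half of our Lemma 6.2. In that model the played action is always observed, so those results do not cover general graphs.

## 3 Setting

Let $G=(V,E)$ be a known directed graph on $V=\{1,\dots,K\}$, with $K\ge2$ and $N^{\rm in}(i)\neq\emptyset$ for every $i$. In round $t\le T$ the learner plays $I_t$, earns $r_t(I_t)$ and observes $r_t(i)$ for $i\in N^{\rm out}(I_t)$. Rewards lie in $[0,1]$. We assume $T\ge3$ and write $L=\lceil\log T\rceil$.

For $x\in\mathbb R_{\ge0}^K$, let $n_i(x)=\sum_{j\in N^{\rm in}(i)}x_j$. The fractional domination number is
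$$\delta^*=\min\{\|x\|_1: x\ge0,\ n_i(x)\ge1\text{ for all }i\}\in[1,K].$$
Normalizing a minimizer gives a distribution $u$ with $n_i(u)\ge1/\delta^*$ for all $i$.

In the **adversarial** setting the reward sequence is arbitrary and fixed in advance, and
$$Reg(T)=\max_i\mathbb E\sum_{t\le T}\big(r_t(i)-r_t(I_t)\big).$$
We write $R_{\mathcal A}(T)$ for the worst-case regret of an algorithm $\mathcal A$.

In the **stochastic** setting the vectors $r_t$ are i.i.d. with mean $\mu$, and their coordinates may be dependent. As in Kong et al. (2022), the best arm $i^*$ is unique. Let $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta=\min_{i\ne i^*}\Delta_i$ and $Reg(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

Define
$$g_i=\max\{\Delta_i,\Delta\},\qquad c_i=\min_{j\in N^{\rm in}(i)}\Delta_j .$$
Thus $g_i$ is the precision needed for arm $i$, and $c_i$ is the lowest price of observing it. The classical program and ours are
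$$\mathrm{LP}(\mu)=\min\Big\{\sum_j\Delta_jx_j:\ x\ge0,\ n_i(x)\ge g_i^{-2}\text{ for all }i\Big\},$$
$$\mathcal C(\mu)=\min_{x\ge0}\Big\{\sum_j\Delta_jx_j+\sum_i\frac{c_i}{g_i^2}\,e^{-g_i^2n_i(x)}\Big\}.\tag{1}$$
The objective in (1) does not depend on $x_{i^*}$, because $c_i=0$ on $N^{\rm out}(i^*)$. It is coercive in the other coordinates, so a minimizer with $x_{i^*}=0$ exists.

## 4 Algorithm

The main component is a routine, Commit, which plays a candidate arm $a$ in almost every round. Given a threshold $\theta\in[0,1]$ and the reward vector $r$ of its step $s$, define the margins
$$X_s(a)=r(a)-\theta,\qquad X_s(i)=\theta-r(i)\quad(i\ne a).$$
Each arm has a balance $Z_s(i)$, equal to an initial integer credit $z\ge3$ plus an unbiased estimate of its cumulative margin.

The remaining inputs are an allocation $x\ge0$, an observer $\phi(i)\in N^{\rm in}(i)$ for each arm, and rates $\lambda_i>0$. The inputs are *admissible* if $1+\lambda_iX_s(i)>0$ for every arm and every reward vector.

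> **Algorithm 1: Commit$(a,\theta,\lambda,x,\phi,z)$**
>
> Set $Z_z(i)=z$ for all $i$. For $s=z,z+1,\dots,z+T-1$:
>
> 1. Compute
> $$w_s(i)=\Big(\frac1{\lambda_iZ_s(i)}-\frac{n_i(x)}s\Big)_+,\qquad q_s(j)=\frac{x_j}s+\sum_{i:\phi(i)=j}w_s(i).$$
> 2. **Abort** if $\|q_s\|_1>1$ or $\sum_{s'<s}\|q_{s'}\|_1\ge z$.
> 3. Let $p_s$ be $q_s$ with mass $1-\|q_s\|_1$ added to arm $a$. Play $I\sim p_s$.
> 4. For all $i$, set $Z_{s+1}(i)=Z_s(i)+\mathbf 1\{i\in N^{\rm out}(I)\}\,X_s(i)/n_i(p_s)$.

Exploration has two parts. The scheduled part $x/s$ is shared among arms. The request $w_s(i)$ is made only when the balance of arm $i$ is low. Their expected costs will be the two sums in (1). In every step that is played,
$$n_i(p_s)\ge\max\Big\{\frac{n_i(x)}s,\ \frac1{\lambda_iZ_s(i)}\Big\}.\tag{2}$$

The full algorithm estimates the gaps, calls Commit, and starts afresh after an abort. Each activity is charged in advance against a budget $B$. Put
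$$h_m=2KLm,\qquad \rho_m=\sqrt{2\log(h_m)/m}.$$

> **Algorithm 2: Budgeted BoBW with General Graph Feedback**
>
> Input: $G$, $T$, a budget $B\ge0$, and a base algorithm $\mathcal A$ for horizon $T$.
>
> Repeat the following *attempt* until round $T$. If a charge would raise the total charged above $B$, omit it and run a fresh copy of $\mathcal A$ in all remaining rounds.
>
> 1. For $m=1,2,4,\dots$, charge $\lceil2\delta^*m\rceil$ and play a batch of that many independent draws from $u$. Let $\hat\mu$ be the empirical means of this batch. The batch *passes* if every arm was observed at least $m$ times and the two largest empirical means differ by at least $10\rho_m$. Stop at the first passing batch.
> 2. Let $a=\arg\max_i\hat\mu_i$, and compute $\hat\Delta_i,\hat\Delta,\hat g_i,\hat c_i$ from $\hat\mu$. Let $\hat x$ minimize (1) for $\hat\mu$, with $\hat x_a=0$. Let $\phi(i)$ attain the minimum defining $\hat c_i$.
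> 3. Set $\theta=\hat\mu_a-\hat\Delta/2$, $\lambda_i=\hat g_i/10$, $x=100\hat x$ and $z=h_m^2$. Charge $4z$ and run Commit.

These inputs are admissible because $\lambda_i\le1/10$ and $|X_s(i)|\le1$.

## 5 Theoretical Guarantees and Discussions

**Theorem 5.1 (Main).** *For every observable graph, every $\mathcal A$ and every $B\ge 0$, Algorithm 2 has adversarial regret at most $R_{\mathcal A}(T)+B$. In the stochastic setting,*
$$Reg(T)\le240\,\mathcal C(\mu)\log T+O\Big(\frac{\delta^*}{\Delta^2}\log\frac{K\log T}{\Delta}\Big)\tag{3}$$
*whenever $B\ge\kappa K^2\Delta^{-4}\log^5(KT/\Delta)$. For smaller $B$, (3) holds after adding the stochastic regret of $\mathcal A$. Both $\kappa$ and the constant in $O(\cdot)$ are universal.*

The choice $B=T^{1/3}$ meets the condition once $T$ exceeds a fixed polynomial in $K/\Delta$. The choice $B=\log^6T$ meets it on every instance for all large $T$. Neither choice uses the gaps. Knowledge of the horizon can also be dropped.

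**Corollary 5.2.** *Suppose $\mathcal A$ does not use the horizon. Then there is an algorithm that does not use it either, has adversarial regret at most $R_{\mathcal A}(T)+T^{1/3}$ for every $T$, and satisfies $\limsup_TReg(T)/\log T\le960\,\mathcal C(\mu)$ on every stochastic instance.*

For the lower bound, let
$$d=\max_i\big|\{N^{\rm out}(j):j\in N^{\rm in}(i)\}\big|$$
be the largest number of distinct out-neighborhoods containing one arm. It is at most the maximum in-degree, so $d\le K$.

**Theorem 5.3.** *Fix an observable graph and a learner, possibly depending on $T$, whose worst-case adversarial regret is $O(T^\alpha)$ for some $\alpha\in(0,1)$. For independent Bernoulli rewards with any $\mu\in[1/4,3/4]^K$ having a unique best arm,*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\frac{\kappa'(1-\alpha)}{\log\log(16d)}\,\mathcal C(\mu),$$
*where $\kappa'>0$ is universal.*

Under bandit feedback, different inputs to Commit give the exact constant. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

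**Theorem 5.4.** *Let $G$ consist of $K$ self-loops. For every $\mathcal A$ there is an algorithm, given $T$, with adversarial regret at most $R_{\mathcal A}(T)+\lceil\log T\rceil^4$ and with*
$$\limsup_{T\to\infty}\frac{Reg(T)}{\log T}\le\sum_{i\ne i^*}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_{i^*})}$$
*on every stochastic instance with $\mu\in(0,1)^K$.*

For Bernoulli rewards the right side is the lower bound of Lai & Robbins (1985).

### 5.1 Discussions

**Comparison with earlier bounds.** Take $x$ in (1) to be $\Delta^{-2}\log(K/\delta^*)\,\delta^*u$, or $0$. This gives
$$\mathcal C(\mu)\le\min\Big\{\frac{\delta^*\log(eK/\delta^*)}{\Delta^2},\ \sum_i\frac{c_i}{g_i^2}\Big\}.\tag{4}$$
Taking instead $\Delta^{-2}\log K$ times an optimal fractional cover of the arms without self-loops gives
$$\mathcal C(\mu)\le\frac{\delta_w^*\log(eK)}{\Delta^2}+\sum_{i\neq i^*:(i,i)\in E}\frac1{\Delta_i}.$$
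So, up to a constant, $\mathcal C(\mu)$ is at most each earlier BoBW coefficient in Table 1 and that of Lee & Yoo (2026).

The gain can be large. Consider the bar graph of Kong et al. (2022), made of $K/2$ disjoint undirected edges. If one suboptimal arm has gap $\Delta$ and the others have constant gaps, then $\mathcal C(\mu)=O(K+\Delta^{-2})$. The best earlier coefficient is $K\log K/\Delta^2$.

Short horizons need not suffer. If $T\ge\Delta^{-2}$, the right side of (3) is $O(\delta^*\log K\log T/\Delta^2)$, and otherwise the regret is at most $\Delta^{-2}$. Taking $\mathcal A$ to be the algorithm of Tsuchiya & Ito (2024) and $B=T^{1/3}$ therefore retains the order of both of their bounds at every $T$.

**The price of robustness.** With $d_{\rm out}$ the maximum out-degree,
$$\mathrm{LP}(\mu)\le\mathcal C(\mu)\le(1+\log d_{\rm out})\,\mathrm{LP}(\mu).\tag{5}$$
For the first inequality, take any $x$ and, for each $i$, add $g_i^{-2}e^{-g_i^2n_i(x)}$ to a cheapest in-neighbor of $i$. The result is feasible for the linear program because $v+e^{-v}\ge1$. For the second, let $x$ solve the linear program. Then $\sum_ic_i/g_i^2\le\sum_ic_in_i(x)\le d_{\rm out}\mathrm{LP}(\mu)$, and we evaluate (1) at $x\log d_{\rm out}$.

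The logarithm in (5) is necessary. Split $K\ge3$ arms into $k$ groups of size $b\ge2$. In each group one arm, with mean $1/4$, observes the whole group, and the other arms observe nothing. Give one non-observing arm mean $3/4$ and all the others mean $3/4-\Delta$, where $\Delta\le1/2$. Then $d=1$, $\delta^*=k$, and
$$\mathrm{LP}(\mu)=\frac k{2\Delta^2},\qquad\mathcal C(\mu)\ge\frac{k\,(1+\log(b-1))}{2\Delta^2}.$$
A non-robust learner can cycle through the observing arms until confidence intervals isolate the best arm. Its regret is $O(k\log(KT)/\Delta^2)$. By Theorem 5.3, a learner with $\tilde O(T^{2/3})$ adversarial regret must pay $\Omega(k\log(eK/k)\log T/\Delta^2)$. In particular, the first bound in (4) is the optimal worst-case coefficient in terms of $K$, $\delta^*$ and $\Delta$.

## 6 Proof of Theorem 5.1

We begin with two properties of Commit. Let $\chi_s$ indicate that step $s$ is played. It is nonincreasing in $s$ and is determined by the history before step $s$. The standard inequalities we use are collected in Lemma 6.6.

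**Lemma 6.1.** *Run Commit with admissible inputs on a fixed reward sequence, stopping at an abort or after a fixed number of steps. Its expected regret against any arm is at most $4z$. By averaging, the same holds for stochastic rewards.*

*Proof.* Balances stay positive. Indeed, if $X_s(i)<0$, then (2) gives $Z_{s+1}(i)\ge Z_s(i)(1+\lambda_iX_s(i))>0$, and otherwise the balance does not decrease.

The increment of $Z_s(i)$ has conditional mean $X_s(i)$. Hence
$$\mathbb E\sum_s\chi_sX_s(i)=\mathbb E Z_{\rm end}(i)-z\ge-z .$$
For $i\neq a$ we have $r(i)-r(a)=-X_s(i)-X_s(a)$. So any arm's expected advantage over $a$ in the played steps is at most $2z$.

The expected number of plays of arms other than $a$ is at most $\mathbb E\sum_s\chi_s\|q_s\|_1$, which the abort rule bounds by $z+1$. The total is $3z+1\le4z$. ∎

**Lemma 6.2.** *Run Commit with admissible inputs on i.i.d. rewards. Suppose arm $i$ satisfies $\lambda_i\le1/10$ and $\mathbb EX_s(i)\ge4\lambda_i$. Then for every $\zeta>0$ and every $s$,*
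$$\mathbb P\big(\min_{s'}Z_{s'}(i)\le\zeta\big)\le(\zeta/z)^2,\qquad\mathbb E[\chi_sw_s(i)]\le\frac{e^{-\lambda_i^2n_i(x)}}{\lambda_i^2\,s}.$$

*Proof.* Drop the index $i$, and put $b=n_i(x)$ and $\xi_s=Z_{s+1}-Z_s$. Write $\mathbb E_s$ for expectation given the history before step $s$. On $\{\chi_s=1\}$, (2) gives
$$\mathbb E_s\xi_s\ge4\lambda,\qquad\max\{|\xi_s|,\ \mathbb E_s\xi_s^2\}\le\min\{\lambda Z_s,\ s/b\}.\tag{6}$$

*Inverse moment.* Apply Lemma 6.6(a) with $v=\xi_s/Z_s$. On $\{\chi_s=1\}$,
$$\mathbb E_sZ_{s+1}^{-2}\le Z_s^{-2}\Big(1-\frac{8\lambda}{Z_s}+\frac{4\lambda}{Z_s}\Big)=Z_s^{-2}-4\lambda Z_s^{-3}.$$
The stopped process $Z_s^{-2}$ is therefore a supermartingale, and Ville's inequality gives the first claim.

Let $v_s=\mathbb E[\chi_sZ_s^{-2}]$. Jensen's inequality and $\chi_{s+1}\le\chi_s$ give $v_{s+1}\le v_s-4\lambda v_s^{3/2}$. As long as $v_{s+1}>0$, convexity of $v\mapsto v^{-1/2}$ yields $v_{s+1}^{-1/2}\ge v_s^{-1/2}+2\lambda$. Since $v_z\le z^{-2}$ and $2\lambda\le1$,
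$$\sqrt{v_s}\le\frac1{2\lambda s}.\tag{7}$$

*Probability of a request.* Suppose $b>0$, fix $s$, and put $\eta=\lambda b/s$. For every played step $s'<s$, (6) gives $|\eta\xi_{s'}|\le\lambda$ and
$$\mathbb E_{s'}e^{-\eta\xi_{s'}}\le1-4\lambda\eta+\eta^2s/b\le e^{-3\lambda\eta}.$$
Iterating,
$$\mathbb E[\chi_se^{-\eta Z_s}]\le e^{-\eta z-3\lambda\eta(s-z)}\le e^{-3\lambda^2b}.$$
The event $w_s>0$ is the event $\eta Z_s<1$. Hence
$$\mathbb P(\chi_s=1,\ w_s>0)\le e^{1-3\lambda^2b},\tag{8}$$
which also holds trivially when $b=0$.

Finally, $w_s\le1/(\lambda Z_s)$. Cauchy–Schwarz with (7) and (8) gives
$$\mathbb E[\chi_sw_s]\le\frac{\sqrt e}{2\lambda^2s}\,e^{-3\lambda^2b/2},$$
which implies the second claim. ∎

### 6.1 Regret Analysis in the Stochastic Setting

Consider the *unrestricted process*, which ignores the budget and the end of the game. It makes attempts until one call of Commit completes all $T$ steps. Its attempts are i.i.d., and Algorithm 2 agrees with it until round $T$ or the switch to $\mathcal A$. Gaps are nonnegative, so its total regret bounds the regret of Algorithm 2 before the switch.

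Call batch $m$ *misleading* if some arm observed at least $m$ times has $|\hat\mu_i-\mu_i|>\rho_m$. The sequence $\rho_m$ is decreasing. Let $m_0$ be the least power of two with $\rho_{m_0}\le\Delta/12$, so that $m_0=O(\Delta^{-2}\log(KL/\Delta))$. We often use $h_m\ge4Km\ge8m$.

**Lemma 6.3.** *Batch $m$ is misleading with probability at most $h_m^{-3}$. For $m\ge m_0$, it fails to pass with probability at most $3Ke^{-m\Delta^2/72}\le1/512$. The batches of one attempt take $O(\delta^*m_0)$ rounds in expectation.*

*Proof.* The actions in a batch are independent of its rewards. Conditioning on the actions and applying Hoeffding's inequality bounds the first probability by $2Ke^{-2m\rho_m^2}=2Kh_m^{-4}\le h_m^{-3}$.

Let $m\ge m_0$. The batch passes if all arms are observed at least $m$ times and all errors are at most $\Delta/12$, since then $\hat\Delta\ge10\Delta/12\ge10\rho_m$. Each observation count is binomial with mean at least $2m$. So the failure probability is at most
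$$Ke^{-m/4}+2Ke^{-m\Delta^2/72}\le3Ke^{-m\Delta^2/72}\le3Kh_m^{-4}\le1/512 .$$
Batch $m$ has at most $3\delta^*m$ rounds. The expected total is therefore at most $3\delta^*m_0\big(2+\sum_{l\ge1}(2/512)^l\big)$. ∎

**Lemma 6.4.** *Condition on a passing batch that is not misleading. The ensuing call of Commit has expected regret at most $216\,\mathcal C(\mu)\log T$ and aborts with probability at most $0.08$.*

*Proof.* All estimation errors are at most $\hat\Delta/10$. Hence $a=i^*$, and each of $\Delta_i,g_i,c_i$ lies between $4/5$ and $6/5$ times its estimate. Evaluating the empirical program at $36/25$ times a minimizer of the true one gives $\mathcal C(\hat\mu)\le\frac95\mathcal C(\mu)$.

For every arm, including $a$,
$$\mathbb EX_s(i)\ge\hat g_i-\hat\Delta/2-\hat\Delta/10\ge\tfrac25\hat g_i=4\lambda_i .$$
So Lemma 6.2 applies to all arms, with $\lambda_i^2n_i(x)=\hat g_i^2n_i(\hat x)$.

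*Regret.* The expected regret of step $s$ is at most
$$\frac65\Big(\frac{100}s\sum_j\hat\Delta_j\hat x_j+\sum_i\hat c_i\,\mathbb E[\chi_sw_s(i)]\Big)\le\frac{120\,\mathcal C(\hat\mu)}s\le\frac{216\,\mathcal C(\mu)}s .$$
The first claim follows from $\sum_{s=z}^{z+T-1}1/s\le\log(1+T/(z-1))\le\log T$.

*Aborts.* Passing implies $\hat\Delta\ge10/\sqrt m$, so $1/\lambda_i\le\sqrt m$. Also $\hat\Delta\|\hat x\|_1\le\mathcal C(\hat\mu)\le K/\hat\Delta^2$, so $\|x\|_1\le Km^{3/2}/10$. Recall that $z=4K^2L^2m^2$ and $K,L\ge2$.

Since $\|x\|_1/z\le1/2$, the event $\|q_s\|_1>1$ requires $Z_s(i)<2K\sqrt m$ for some $i$. By Lemma 6.2, the probability that this ever happens is at most $4K^3m/z^2\le1/128$.

The same lemma gives
$$\mathbb E\sum_s\chi_s\|q_s\|_1\le(\|x\|_1+Km)L\le1.1\,Km^{3/2}L .$$
By Markov's inequality, the second abort condition has probability at most $1.1/16$. The two bounds sum to less than $0.08$. ∎

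By Lemmas 6.3 and 6.4, an attempt ends in an abort with probability at most $0.08+\sum_mh_m^{-3}\le1/10$, where $m$ ranges over powers of two.

**Lemma 6.5.** *For every $S\ge T$, with probability at least $1-2S^{-2}$, the total charge of the unrestricted process is at most $\kappa K^2\Delta^{-4}\log^5(KS/\Delta)$.*

*Proof.* Let $n=\lceil\log S\rceil$. More than $n$ attempts occur with probability at most $10^{-n}\le S^{-2}$.

Let $m_1\ge m_0$ be the least power of two with $3Ke^{-m_1\Delta^2/72}\le S^{-3}$. Then $m_1=O(\Delta^{-2}\log(KS/\Delta))$. By Lemma 6.3, some attempt among the first $n$ goes beyond batch $m_1$ with probability at most $nS^{-3}\le S^{-2}$.

Outside these two events the total charge is at most $n(6\delta^*m_1+4h_{m_1}^2)=O(nK^2L^2m_1^2)$. ∎

We now prove (3). By Lemmas 6.1 and 6.3, calls that follow a misleading batch contribute at most $\sum_mh_m^{-3}\cdot4h_m^2\le1$ to the expected regret of an attempt. One attempt thus has expected regret at most $216\,\mathcal C(\mu)\log T+O(\delta^*m_0)$. The expected number of attempts is at most $10/9$, so Wald's identity gives (3) for the unrestricted process.

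The rounds played by $\mathcal A$ add at most its stochastic regret over $T$ rounds. If $B$ meets the condition of the theorem, Lemma 6.5 with $S=T$ shows that the switch has probability at most $2T^{-2}$. In that case these rounds add at most $1$.

### 6.2 Regret Analysis in the Adversarial Setting

Fix the reward sequence and a comparator arm. Condition on the history at the start of a batch or of a call to Commit. The expected regret during that activity, truncated at round $T$, is at most its charge. For a batch this holds because rewards lie in $[0,1]$, and for a call it is Lemma 6.1. The charges total at most $B$ on every path, so the expected regret before the switch is at most $B$.

Given the history at the switch, $\mathcal A$ faces a fixed sequence of at most $T$ reward vectors. Appending zero vectors shows that its regret is at most $R_{\mathcal A}(T)$. This completes the proof of Theorem 5.1. ∎

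### 6.3 Unknown Horizon

*Proof of Corollary 5.2.* In stage $k=1,2,\dots$, run Algorithm 2 with $B=\infty$ and horizon $T_k=2^{2^k}$, for $T_k$ rounds of its own. If at round $t$ the next charge would raise the total over all stages above $t^{1/3}$, postpone that charge and give the round to a single continuing copy of $\mathcal A$. The stages and $\mathcal A$ share no observations.

For a fixed reward sequence, the set of rounds given to $\mathcal A$ is independent of its randomness. The argument of Section 6.2 then bounds the regret by $R_{\mathcal A}(T)+T^{1/3}$.

For i.i.d. rewards, postponements do not change the law of the stages. Every stage reached by round $t\ge2$ has $T_k\le t^2$. Since $\sum_{k:T_k\le T^2}\log T_k\le4\log T$, the stages contribute at most $960\,\mathcal C(\mu)\log T+o(\log T)$.

Finally, apply Lemma 6.5 with $S=t^2$ to each stage with $T_k\le t^2$. For all large $t$, round $t$ goes to $\mathcal A$ with probability $O(t^{-4}\log t)$. So $\mathcal A$ plays a bounded expected number of rounds. ∎

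### 6.4 Technical Lemma

**Lemma 6.6.**

(a) *For $|v|\le1/10$, we have $(1+v)^{-2}\le1-2v+4v^2$ and $e^{-v}\le1-v+v^2$.*

(b) *(Hoeffding, Chernoff.) Let $U$ be a sum of $n$ independent $[0,1]$-valued variables, and let $y>0$. Then*
$$\mathbb P(|U-\mathbb EU|>ny)\le2e^{-2ny^2},\quad\mathbb P(U\le\tfrac12\mathbb EU)\le e^{-\mathbb EU/8},\quad\mathbb P(U\ge y)\le e^{(e-1)\mathbb EU-y}.$$

(c) *(Ville.) A nonnegative supermartingale started at $M_0$ ever reaches $y>0$ with probability at most $M_0/y$.*

The first inequality in (a) follows from $(1+v)^{-2}-1+2v=v^2(3+2v)/(1+v)^2$. The other statements are standard.

## 7 Proof of Theorem 5.3

We show that a robust learner pays nearly $\mathcal C(\mu)$ in every late time window of constant ratio. The alternative environments change one arm after a stochastic prefix, as in Auer & Chiang (2016). Step 4 adapts the sampling-and-alteration method for sparse packing programs (Bansal et al., 2012).

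We may assume that the limit inferior is finite and pass to a sequence of horizons attaining it, so that $Reg(T)=O(\log T)$. Fix $\alpha'\in(\alpha,1)$ and a window $(t,101t]$ with $T^{\alpha'}\le t\le T/101$. All asymptotic statements below are uniform over such windows.

Let $\mathbb P_0$ be the law under $\mu$, and let $W$ be the expected regret in the window. Let $N_i$ count the observations of arm $i$ in the window. We generate these observations by reading successive entries from independent i.i.d. lists, one list per arm.

**Step 1: a dual form of $\mathcal C(\mu)$.** Let $x$ minimize (1), and put $y_i=c_ie^{-g_i^2n_i(x)}$. First-order optimality says that
$$\sum_{i\in N^{\rm out}(j)}y_i\le\Delta_j\quad\text{for all }j,\tag{9}$$
with equality when $x_j>0$. Thus $\sum_j\Delta_jx_j=\sum_iy_in_i(x)$, and
$$\mathcal C(\mu)=\sum_{i:c_i>0}\frac{y_i}{g_i^2}\log\frac{ec_i}{y_i}.\tag{10}$$
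If a nonnegative random vector $Y$ satisfies (9) on every path, then summing (9) over the plays in the window gives
$$W\ge\mathbb E_0\sum_iY_iN_i.\tag{11}$$

**Step 2: a changed arm must be observed many times.** Define $\mathbb P_i$ by changing the mean of arm $i$ inside the window to
$$\mu_i'=\mu_i+\tfrac54g_i\quad(i\neq i^*),\qquad\mu'_i=\mu_i-\tfrac54g_i\quad(i=i^*),$$
and setting all rewards after the window to zero. Note that $\mu_i'\in[1/8,7/8]$.

Take as comparator $i$ if $i\neq i^*$, and a second-best arm otherwise. Before the window, the comparator trails the best arm by $g_i$. Inside the window it is optimal and leads $i^*$ by $g_i/4$. Let $Q$ count the plays of $i^*$ in the window. Averaging the adversarial guarantee over reward sequences gives
$$-g_it+\tfrac14g_i\,\mathbb E_iQ\le O(T^\alpha).$$
For large $T$ we get $\mathbb E_iQ\le5t$, and so $\mathbb P_i(Q\ge50t)\le1/10$.

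On the other hand, $\mathbb P_0(Q<50t)\le Reg(T)/(50t\Delta)=o(1)$. Fix an integer $k\ge1$. The event $\{Q<50t,\ N_i<k\}$ depends on list $i$ only through its first $k-1$ entries, whose likelihood ratio is at most $4^k$. Its $\mathbb P_i$-probability is therefore $o(1)$. Hence, for large $T$,
$$\mathbb P_i(N_i\ge k)\ge7/8.\tag{12}$$

**Step 3: independent marks.** Given numbers $v_i>0$ that do not depend on $T$, set
$$k_i=\lceil v_i/(9g_i^2)\rceil,\qquad\pi_i=e^{-v_i}/8 .$$
Let $\Lambda_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $k_i-1$ entries of list $i$. Then
$$\mathbb E_0\Lambda_i^2=\Big(1+\frac{(\mu_i'-\mu_i)^2}{\mu_i(1-\mu_i)}\Big)^{k_i-1}\le(1+9g_i^2)^{k_i-1}\le e^{v_i}.$$
Let $M_i=\mathbf 1\{U_i\le\pi_i\Lambda_i\}$, where the $U_i$ are fresh independent uniform variables on $[0,1]$. Under $\mathbb P_0$ the marks $M_i$ are independent, and $\mathbb E_0M_i\le\pi_i$.

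The event $\{N_i\ge k_i\}$ depends on list $i$ only through its first $k_i-1$ entries. Using $\min\{1,v\}\ge v-v^2$ and (12),
$$\mathbb P_0(M_i=1,\ N_i\ge k_i)\ge\pi_i\,\mathbb P_i(N_i\ge k_i)-\pi_i^2e^{v_i}\ge\tfrac34\pi_i.\tag{13}$$
Taking all $v_i=1$ gives $\mathbb E_0N_i\ge1/(96e\,g_i^2)$. Then (11) with $Y=y$ yields
$$\sum_i\frac{y_i}{g_i^2}\le96e\,W.\tag{14}$$

**Step 4: a random dual solution.** Let $\ell=4\log(8d)$ and $J=\{i:0<\ell y_i<c_i\}$. For $i\in J$, apply Step 3 with $v_i=\log(c_i/(\ell y_i))$, so that $c_i\pi_i=\ell y_i/8$.

From each class of arms with the same out-neighborhood, choose a *representative* with the smallest gap. It suffices to check (9) for representatives. Call $i\in J$ *crowded* if some representative $j\in N^{\rm in}(i)$ has
$$\sum_{i'\in (J\cap N^{\rm out}(j))\setminus\{i\}}\frac{c_{i'}M_{i'}}{\Delta_j}>\frac\ell2 .$$
Here $\Delta_j\ge c_i>0$. The summands are independent and lie in $[0,1]$, and by (9) their total mean is at most $\ell/8$. By Lemma 6.6(b), each such event has probability at most $e^{(e-1)\ell/8-\ell/2}\le1/(8d)$. At most $d$ representatives observe $i$. So $i$ is crowded with probability at most $1/8$, and this event is independent of $M_i$.

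Set $Y_i=c_i/\ell$ if $i\in J$ has $M_i=1$ and is not crowded, and set $Y_i=0$ otherwise. This vector satisfies (9). Indeed, if a representative $j$ observes some $i$ with $Y_i>0$, then $Y_i\le\Delta_j/2$, and the other terms sum to at most $\Delta_j/2$ because $i$ is not crowded.

By (13), $\mathbb P_0(Y_i>0,\ N_i\ge k_i)\ge\frac34\pi_i-\frac18\pi_i$ for $i\in J$. So (11) gives
$$W\ge\sum_{i\in J}\frac{c_i}\ell\cdot\frac{5\pi_i}8\cdot\frac{v_i}{9g_i^2}=\frac5{576}\sum_{i\in J}\frac{y_iv_i}{g_i^2}.\tag{15}$$

**Step 5: summing over windows.** For $i\in J$ we have $\log(ec_i/y_i)=v_i+\log(e\ell)$. For the other arms in (10), this logarithm is at most $\log(e\ell)$. Combining (10), (14) and (15),
$$\mathcal C(\mu)\le\big(116+96e\log(e\ell)\big)W=O(\log\log(16d))\,W .$$
There are at least $(1-\alpha')\log T/\log101-O(1)$ disjoint windows. Summing over them and letting $\alpha'\downarrow\alpha$ proves the theorem. ∎

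## 8 Proof of Theorem 5.4

Under bandit feedback the balances evolve multiplicatively. We choose $\lambda_i$ to maximize their logarithmic growth for Bernoulli rewards, following the dual formula for relative entropy of Honda & Takemura (2010).

Set $m=\lceil\sqrt L\rceil$, $\varepsilon=m^{-1/3}$, $z=L^2$ and $B=L^4$. Keep the budget rule of Algorithm 2, and replace its attempt by the following.

1. Charge $Km$ and play each arm $m$ times. Let $a$ be an empirically best arm, and let $\theta=\hat\mu_a-5\varepsilon$.
2. Abort unless $0<\hat\mu_i<\theta$ for every $i\neq a$.
3. Charge $4z$ and call Commit with $x=0$, $\phi(i)=i$, $\lambda_a=\varepsilon$, and $\lambda_i=\dfrac{\theta-\hat\mu_i}{\theta(1-\theta)}$ for $i\ne a$.

When the call is made, $\theta\in(0,1)$ and $\varepsilon<1/5$. For $i\ne a$,
$$\frac{\hat\mu_i}\theta\le1+\lambda_iX_s(i)\le\frac{1-\hat\mu_i}{1-\theta}.\tag{16}$$
The inputs are thus admissible, and Section 6.2 gives the adversarial bound.

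Now fix a stochastic instance and consider the unrestricted process. Some estimate errs by more than $\varepsilon$ with probability at most $2Ke^{-2m^{1/3}}=o(L^{-2})$. By Lemma 6.1, calls made on this event contribute $o(1)$ to the expected regret of an attempt.

Condition on estimates whose errors are all at most $\varepsilon$. The limits below are uniform over such estimates. For large $T$ the call is made with $a=i^*$, and $\lambda_i$ tends to a positive constant for each $i\ne a$.

**Number of plays.** Arm $i\ne a$ is played with probability exactly $1/(\lambda_iZ_s(i))$. Each play multiplies its balance by $1+\lambda_iX_s(i)$, and other rounds leave the balance unchanged. By concavity in the reward,
$$\gamma_i:=\mathbb E\log(1+\lambda_iX_s(i))\ge\mu_i\log\frac{\hat\mu_i}\theta+(1-\mu_i)\log\frac{1-\hat\mu_i}{1-\theta}=\mathrm{kl}(\mu_i,\mu_{i^*})+o(1).$$
Let $N_i$ be its number of plays during the call. Summing conditional expectations, and then using Jensen's inequality with $\mathbb EZ_{\rm end}(i)\le z+T$, we obtain
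$$\gamma_i\,\mathbb EN_i=\mathbb E\log\frac{Z_{\rm end}(i)}z\le\log\Big(1+\frac Tz\Big)\le\log T.\tag{17}$$

**Aborts.** Since $\mathbb EX_s(a)\ge4\varepsilon$, Lemma 6.2 applies to $a$ for large $T$. Together with (17), it gives
$$\mathbb E\sum_s\chi_s\|q_s\|_1=O(L+L/\varepsilon^2)=O(L^{4/3})=o(z).$$
So the second abort condition has probability $o(1)$.

The first condition requires $Z_s(i)<K/\lambda_i$ for some $i$. For $i=a$, Lemma 6.2 bounds its probability by $(K/(\varepsilon z))^2=o(1)$.

For $i\ne a$, the variable $\log(1+\lambda_iX_s(i))$ is uniformly bounded by (16), and its mean is bounded below by a positive constant. A second-order expansion therefore gives a constant $\beta>0$ with $\mathbb E(1+\lambda_iX_s(i))^{-\beta}\le1$. The stopped process $Z_s(i)^{-\beta}$ is then a supermartingale. Ville's inequality bounds the probability by $(K/(\lambda_iz))^\beta=o(1)$.

**Total regret.** An attempt aborts with probability $o(1)$, so the expected number of attempts is $1+o(1)$. By (17), each has expected regret at most
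$$Km+o(1)+(1+o(1))\sum_{i\ne i^*}\frac{\Delta_i\log T}{\mathrm{kl}(\mu_i,\mu_{i^*})},$$
where $Km=o(\log T)$. For large $T$, the budget pays for at least $L$ attempts. The switch to $\mathcal A$ therefore has probability at most $(o(1))^L\le1/T$ and adds at most $1$ to the regret. Wald's identity completes the proof. ∎

## 9 Conclusion

The convex program $\mathcal C(\mu)$ determines, up to a factor $O(\log\log(16d))$, the stochastic regret of a robust learner on any observable graph with Bernoulli means in $[1/4,3/4]$. The upper bound holds for all bounded rewards and costs only a lower-order additive term in the adversarial setting. Robustness leaves the Lai–Robbins constant unchanged under bandit feedback, but it can cost a logarithmic factor when one play reveals many arms.

Several questions remain. We do not close the $\log\log(16d)$ gap, and Theorem 5.4 uses the horizon. Our guarantees are in expectation and assume a unique best arm. Extending them to tied best arms and to corrupted rewards is left open.

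## References

- Alon, N., Cesa-Bianchi, N., Dekel, O., Koren, T. Online learning with feedback graphs: Beyond bandits. COLT, 2015.
- Auer, P., Chiang, C.-K. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A. Solving packing integer programs via randomized rounding with alterations. Theory of Computing, 2012.
- Bubeck, S., Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- Chen, H., Huang, Z., Li, S., Zhang, C. Understanding bandits with graph feedback. NeurIPS, 2021.
- Dann, C., Wei, C.-Y., Zimmert, J. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- Erez, L., Koren, T. Best-of-all-worlds bounds for online learning with feedback graphs. arXiv:2107.09572, 2021.
- Honda, J., Takemura, A. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
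- Ito, S., Tsuchiya, T., Honda, J. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
- Kong, F., Zhou, Y., Li, S. Simultaneously learning stochastic and adversarial bandits with general graph feedback. ICML, 2022.
- Lai, T. L., Robbins, H. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M., Zhang, X. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. ICML, 2021.
- Lee, J., Yoo, H. Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits. arXiv:2611.04307, 2026.
- Mannor, S., Shamir, O. From bandits to experts: On the value of side-observations. NeurIPS, 2011.
- Rouyer, C., van der Hoeven, D., Cesa-Bianchi, N., Seldin, Y. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. NeurIPS, 2022.
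- Tsuchiya, T., Ito, S. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. NeurIPS, 2024.
- Wei, C.-Y., Luo, H. More adaptive algorithms for adversarial bandits. COLT, 2018.
- Wu, Y., György, A., Szepesvári, C. Online learning with Gaussian payoffs and side observations. NeurIPS, 2015.
- Zhao, C., Tan, V. Y. F. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.
- Zimmert, J., Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
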